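# Stochastic Learning for Channel Selection: An Elementary Convergence Proof for Tie-Free Games and Almost Every Start

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xu, Wang, Wu, Anpalagan and Yao state that their stochastic learning automata (SLA) algorithm, started from uniform channel probabilities with a sufficiently small constant step size, converges to a pure Nash equilibrium (NE). That statement is false: on an open set of channel parameters, the probability of converging to a pure NE tends to zero with the step size. We give an elementary proof of a corrected statement. If different channels never have tied payoffs, then from almost every initial strategy the same update converges to a pure NE with probability tending to one as the step size tends to zero. The proof covers every exact potential game whose non-pure stationary points are strict saddles. One volume estimate replaces both pointwise convergence theory and the center-stable manifold theorem. Counterexamples show that none of the three qualifications (no ties, almost every start, probability tending to one) can be omitted.

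**Index Terms**—Distributed channel selection, exact potential game, stochastic learning automata, replicator dynamics, volume preservation.

## I. INTRODUCTION

In opportunistic spectrum access, secondary users must share channels while observing only their own rewards. Xu et al. [1] let each user run a linear reward-inaction automaton with constant step size $b$. Their main result [1, Th. 6] asserts convergence to a pure NE when $b$ is small, and they extend the assertion to all exact potential games.

Their argument shows that an associated ordinary differential equation (ODE) approaches its stationary set. Two gaps remain. First, the points approached need not be pure or stable. Second, the ODE approximation holds on bounded time intervals, whereas convergence concerns the whole future. These gaps cannot be closed. **We therefore do not prove the theorem as printed. We disprove it and prove a corrected version.** The contributions are as follows.

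- For tie-free channel selection games and almost every start, we prove convergence to a pure NE with probability tending to one as $b\to0$ (Theorem 2). The same holds for exact potential games with a saddle property (Theorem 1). The proof uses linear algebra, Gronwall's inequality, Liouville's formula and elementary martingale bounds.
- For every channel selection game with the uniform start, we show that the algorithm converges to a pure profile, which need not be an NE, and that the ODE converges to an NE, which need not be pure (Theorem 3).
- We show that the corrected theorem fails if the uniform start is restored (Theorem 4) or ties are allowed (Theorem 5).

Section II discusses earlier work. Sections III and IV set up the model and the game. Section V contains the convergence proof, Section VI presents the counterexamples, and Section VII concludes. The appendices are needed only for Section VI.

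## II. RELATED WORK

The ODE analysis in [1] comes from Sastry, Phansalkar and Thathachar [2]. It is well known that constant-step reinforcement learning and its ODE can have different long-run behavior [3], [4]. Chasparis [5, Prop. 4.1] proves absorption at pure profiles for positive payoffs and notes that non-Nash limits cannot be excluded. Theorem 3.1 adapts this known fact to random rewards. Bournez and Cohen [6] also point out the problem of non-Nash stationary points. We have not found Theorem 4, where failure becomes almost certain as $b\to0$, in the literature.

The closest positive results concern the ODE. Kleinberg, Piliouras and Tardos [7] show that non-pure equilibria of generic congestion games are linearly unstable, and they deduce generic convergence to pure equilibria. Our checks of the saddle property follow their idea. Panageas and Piliouras [8] prove that each trajectory converges to a point, for linear congestion and network coordination games, and then apply the center-stable manifold theorem. For nonlinear payoffs, pointwise convergence follows from Łojasiewicz's theorem [9]. These two deep theorems, followed by a stochastic approximation step, form the simplest earlier route to Theorem 2 that we know. The proof below needs neither theorem.

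Its ingredients have precedents. Volume preservation for replicator dynamics goes back to Akin, and Flokas et al. [10] use it to exclude asymptotically stable mixed equilibria. Hirota [11, App. B.4] obtains null sets in two-player games by comparing an exponentially small width with a polynomially growing volume. We apply that comparison on a time window selected by the potential, which makes pointwise convergence unnecessary. The cone inequality in Lemma 2, the estimates in Proposition 1, and the use of relative entropy in Appendix A (see [12]) are standard.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System model

There are $N$ users and $M$ channels, with $N>M>1$. Channel $m$ has idle probability $\theta_m>0$ and rate $R_m>0$. When $k$ users select it, each has expected normalized reward

$$\varphi_m(k)=w_m\frac{f(k)}{k},\qquad w_m=\frac{\theta_mR_m}{\max_l R_l}.$$

The contention factor $f$ is nonincreasing, as in [1, Remark 1], with values in $(0,1]$. Thus $\varphi_m$ is positive and strictly decreasing. The game $\mathcal G_c$ has utilities $u_n(a)=\varphi_{a_n}(s_{a_n})$, where $s_m$ counts the users on channel $m$ in the profile $a$. We call it *tie-free* if

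$$\varphi_m(k)\ne\varphi_{m'}(k')\quad\text{for all } m\ne m' \text{ and } 1\le k,k'\le N.$$

This excludes only finitely many hyperplanes of weight vectors $w$.

In slot $j$, the users independently draw channels $a_n(j)$ from their probability vectors $\mathbf p_n(j)$. User $n$ receives a reward $r_n(j)\in[0,1]$ whose mean, given $a(j)$ and the past $\mathcal F_j$, is $u_n(a(j))$. Rewards of different users may be dependent. With $\mathbf e_m$ denoting a unit vector and $0<b<1$, the SLA update is

$$\mathbf p_n(j+1)=\mathbf p_n(j)+b\,r_n(j)\big(\mathbf e_{a_n(j)}-\mathbf p_n(j)\big). \tag{1}$$

The state $\mathbf P=(\mathbf p_1,\dots,\mathbf p_N)$ lies in a product of simplices $\Delta$, whose vertices are the pure profiles. The same description applies to any game with $M$ actions per player and rewards in $[0,1]$.

### B. Problem formulation

Like the analysis in [1], we study the infinite sequence $\mathbf P(j)$, without the practical stopping test. For a fixed game and start, let

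$$\pi(b)=\Pr\{\mathbf P(j)\text{ converges to a pure NE}\}.$$

The start in [1] is uniform: $p_{nm}(0)=1/M$. The assertion there could mean that $\pi(b)=1$ for small $b$, that $\pi(b)\to1$ as $b\to0$, or that the ODE converges to a pure NE. Section VI refutes all three readings. Our goal is to prove the last two for tie-free games and Lebesgue-almost every start in $\Delta$.

## IV. THE CHANNEL SELECTION GAME

### A. Game model

A function $\Phi$ is an *exact potential* if every unilateral move changes $\Phi$ and the mover's utility by the same amount. For $\mathcal G_c$, Rosenthal's function [13] $\Phi(a)=\sum_m\sum_{k=1}^{s_m}\varphi_m(k)$ works, since a move from $m$ to $m'$ changes both by $\varphi_{m'}(s_{m'}+1)-\varphi_m(s_m)$.

Let $h_{nm}(\mathbf P)$ be the expected utility of action $m$ for user $n$, and put $\bar h_n=\sum_m p_{nm}h_{nm}$. By (1),

$$\mathbf E[\mathbf P(j+1)-\mathbf P(j)\mid\mathcal F_j]=bF(\mathbf P(j)),\qquad F_{nm}=p_{nm}(h_{nm}-\bar h_n). \tag{2}$$

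The ODE is $\dot{\mathbf X}=F(\mathbf X)$ with $\mathbf X(0)=\mathbf P(0)$. A point is stationary exactly when each user is indifferent among the actions in its support.

For an exact potential game, define

$$H(\mathbf P)=\sum_a\Phi(a)\prod_n p_{na_n},\qquad S(\mathbf P)=\operatorname{blockdiag}_n\big(\operatorname{diag}\mathbf p_n-\mathbf p_n\mathbf p_n^{\mathsf T}\big).$$

The diagonal blocks of $\nabla^2H$ vanish because $H$ is linear in each $\mathbf p_n$. The covariance matrix $S$ satisfies $0\preceq S\preceq I$. Its range is

$$T_{\mathbf P}=\Big\{v:\ \textstyle\sum_m v_{nm}=0\text{ for all }n,\ \ v_{nm}=0\text{ if }p_{nm}=0\Big\}.$$

On $\Delta$, the difference $\partial H/\partial p_{nm}-h_{nm}$ does not depend on $m$. Hence

$$F=S\nabla H. \tag{3}$$

### B. Analysis of stationary points

**Definition 1.** An exact potential game has the *saddle property* if, at every non-pure stationary point $\mathbf Q$, some $v\in T_{\mathbf Q}$ satisfies $v^{\mathsf T}\nabla^2H(\mathbf Q)v>0$.

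**Lemma 1.** *Under the saddle property, every pure NE is strict, and the set $Z$ of non-pure stationary points is compact.*

*Proof:* Suppose a user is indifferent between two actions against a pure profile of the others. Mixing those two actions gives a stationary point $\mathbf Q$ with $T_{\mathbf Q}$ inside one block. The Hessian vanishes on that block, a contradiction. So there is no such indifference, and pure NE are strict.

By continuity, no user is indifferent between two actions near a vertex. Each vertex is therefore isolated in the compact stationary set. ∎

## V. CONVERGENCE OF THE STOCHASTIC LEARNING ALGORITHM

We first reduce the problem to the ODE. We then show that the saddle property suffices, and finally verify it for tie-free $\mathcal G_c$.

### A. Reduction to the ODE

For a set $\mathcal D$ of user-action pairs, write $D_j=\sum_{(n,m)\in\mathcal D}p_{nm}(j)$. By (2),

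$$\mathbf E[D_{j+1}\mid\mathcal F_j]\le(1-\mu b)D_j\quad\text{if } h_{nm}-\bar h_n\le-\mu\text{ at }\mathbf P(j)\text{ for all }(n,m)\in\mathcal D. \tag{4}$$

**Proposition 1.** *If $\mathbf X(t)$ converges to a strict pure NE $a^*$, then $\Pr\{\mathbf P(j)\to a^*\}\to1$ as $b\to0$.*

*Proof:* Fix $T$ and put $J=\lfloor T/b\rfloor$. By (2), $\mathbf P(j)-\mathbf P(0)-b\sum_{i<j}F(\mathbf P(i))$ is a martingale with second moment $O(b^2j)$. The same expression for $\mathbf X(bj)$ has size $O(b^2j)$. Since $F$ is Lipschitz, Gronwall's inequality gives $\mathbf E|\mathbf P(J)-\mathbf X(T)|=O(\sqrt b)$.

Let $\mathcal D$ consist of the pairs unused in $a^*$. By strictness, there are $\mu,\delta>0$ such that (4) applies whenever $D_j<\delta$. Let $\tau$ be the first $j\ge J$ with $D_j\ge\delta$. The stopped process is a nonnegative supermartingale, so $\Pr\{\tau<\infty\}\le\mathbf E D_J/\delta$. Also, (4) gives $\sum_{j\ge J}\mathbf E[D_j;\tau>j]<\infty$, so $D_j\to0$ almost surely on $\{\tau=\infty\}$.

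The failure probability is thus at most $\mathbf E D_J/\delta$. Let $b\to0$ and then $T\to\infty$. ∎

### B. Convergence towards NE

Write interior states as $\sigma(y)$, where $y\in\mathbb R^{NM}$ and $\sigma_{nm}(y)=e^{y_{nm}}/\sum_l e^{y_{nl}}$. The Jacobian of $\sigma$ is $S(\sigma(y))$. By (3), $\sigma$ therefore maps solutions of

$$\dot y=(\nabla H)(\sigma(y)) \tag{5}$$

to solutions of the ODE. Let $\psi_t$ be the flow of (5). Its speed is bounded. Moreover, $\dot y_{nm}$ does not depend on $y_{nm}$, so the divergence is zero. By Liouville's formula, $\psi_t$ *preserves volume*.

**Lemma 2.** *Under the saddle property, each $\mathbf Q\in Z$ has an open neighborhood $U$ and a constant $\kappa>0$ such that, for all large $L$, the set*

$$W(L)=\{y:\ |y|\le L^3,\ \ \sigma(\psi_ty)\in U\text{ for }0\le t\le L\}$$

*has volume at most $(2L^3)^{NM-1}e^{-\kappa L}$.*

*Proof:* The Jacobian of the vector field (5) is $\nabla^2H\,S$, evaluated at $\sigma(y)$. Its value $B$ at $\mathbf Q$ has the same eigenvalues as the symmetric matrix $S^{1/2}\nabla^2H\,S^{1/2}$. These are real, and one is positive by Definition 1. Let $4\kappa$ be the smallest positive eigenvalue.

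Scale a Jordan basis of $B$ so that the nonzero off-diagonal entries equal $\kappa$. Declare this basis orthonormal, with norm $\|\cdot\|$. Split vectors as $d=d_++d_-$ according to positive and nonpositive eigenvalues. Then

$$\langle Bd_+,d_+\rangle\ge3\kappa\|d_+\|^2,\qquad\langle Bd_-,d_-\rangle\le\kappa\|d_-\|^2.$$

If $\sigma(y)$ and $\sigma(y')$ are close to $\mathbf Q$, so is $\sigma$ on the whole segment $[y,y']$, because its values there are normalized weighted geometric means of the two endpoint values. Integrate the Jacobian along this segment. For small enough $U$, the difference $d(t)$ of two solutions starting in $W(L)$ then satisfies $\|\dot d-Bd\|\le\kappa\|d\|$ on $[0,L]$. Hence $V=\|d_+\|^2-\|d_-\|^2$ obeys

$$\tfrac12\dot V\ge3\kappa\|d_+\|^2-\kappa\|d_-\|^2-\kappa\|d\|^2=2\kappa V.$$

Fix an eigenvector $v$ of $B$ with positive eigenvalue. If $d(0)$ is parallel to $v$, this inequality and the bounded speed give

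$$e^{2\kappa L}\|d(0)\|\le\|d(L)\|\le\|d(0)\|+O(L).$$

For large $L$, every line parallel to $v$ therefore meets $W(L)$ in a set of diameter at most $e^{-\kappa L}$. Fubini's theorem gives the bound. ∎

**Theorem 1.** *In an exact potential game with the saddle property, for almost every start, $\mathbf X(t)$ converges to a strict pure NE and $\pi(b)\to1$ as $b\to0$.*

*Proof:* Take an interior start $\sigma(y)$. By (3) and $S^2\preceq S$, we have $\frac{d}{dt}H(\mathbf X)\ge|\dot{\mathbf X}|^2$. Since $H$ is bounded,

$$\int_0^\infty|\dot{\mathbf X}|^2\,dt<\infty. \tag{6}$$

The integrand is Lipschitz in $t$, so it tends to zero and $\mathbf X(t)$ approaches the stationary set. By Lemma 1, either $\mathbf X(t)$ converges to a vertex or its distance to $Z$ tends to zero. A limiting vertex is an NE: otherwise some $h_{nm}-\bar h_n$ would have a positive limit, and the corresponding coordinate would grow exponentially. By Lemma 1 and Proposition 1, it remains to show that the set $E$ of those $y$ whose trajectory approaches $Z$ is null.

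Cover $Z$ by finitely many neighborhoods $U_i$ from Lemma 2, with corresponding $\kappa_i$ and $W_i(L)$. Let $y\in E$ and let $L$ be a large integer. By (6) and the Cauchy–Schwarz inequality, $\mathbf X$ travels a distance $o(L)$ during $[L^2,2L^2]$. It therefore travels $o(1)$ during one of the $L$ windows $[kL,(k+1)L]$ with $L\le k<2L$.

Since $\mathbf X$ also approaches the compact set $Z$, it stays in a single $U_i$ throughout that window. Moreover, $|\psi_{kL}y|\le|y|+O(L^2)\le L^3$. Thus, for all large $L$,

$$y\in E_L:=\bigcup_i\ \bigcup_{L\le k<2L}\psi_{kL}^{-1}\big(W_i(L)\big).$$

Volume preservation and Lemma 2 give

$$\operatorname{vol}E_L\le L\,(2L^3)^{NM-1}\sum_i e^{-\kappa_iL}\longrightarrow0.$$

So $E\subset\liminf_L E_L$ is null by Fatou's lemma. Finally, $y\mapsto(\sigma(y),y_{11},\dots,y_{N1})$ is a diffeomorphism onto $\operatorname{int}\Delta\times\mathbb R^N$, and it maps $E$ onto $\sigma(E)\times\mathbb R^N$. Hence $\sigma(E)$ is null in $\Delta$. ∎

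**Theorem 2.** *If $\mathcal G_c$ is tie-free, then for almost every start the ODE converges to a pure NE, and the SLA algorithm converges to that NE with probability tending to one as $b\to0$.*

*Proof:* We verify the saddle property. On $\Delta$, $h_{nm}$ depends only on the probabilities $p_{km}$ with $k\ne n$. Its slope in $p_{km}$ is $-c_m^{nk}$, where

$$c_m^{nk}=\mathbf E[\varphi_m(1+Y)-\varphi_m(2+Y)]\in(0,1] \tag{7}$$

and $Y$ counts the users other than $n,k$ on channel $m$.

Let $\mathbf Q$ be stationary, with two channels $m\ne m'$ in the support of user $n$. If all other users selected each of these channels with probability $0$ or $1$, then $h_{nm}=h_{nm'}$ would be a tie. So, after exchanging $m$ and $m'$ if necessary, some $k\ne n$ has both $m$ and another channel $m''$ in its support.

Take $v_n=\mathbf e_m-\mathbf e_{m'}$, $v_k=\mathbf e_{m''}-\mathbf e_m$, and all other blocks zero. Then $v\in T_{\mathbf Q}$, and $v^{\mathsf T}\nabla^2H\,v$ is twice the derivative of $h_{nm}-h_{nm'}$ along $v_k$. By (7), this is at least $2c_m^{nk}>0$. Apply Theorem 1 and Proposition 1. ∎

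*Remark 1:* A suitable start requires no communication. Each user can independently draw its initial vector from any density, even one concentrated near the uniform vector.

*Remark 2:* Almost every potential $\Phi$ has the saddle property. Adding $\sum_n g_{na_n}$ to $\Phi$ adds $g\cdot\mathbf P$ to $H$ on $\Delta$. By Sard's theorem, for almost every $g$, all critical points on all open faces are nondegenerate. The Hessian on a face of positive dimension has zero diagonal blocks, hence zero trace, so nondegeneracy forces a positive eigenvalue. Fubini's theorem finishes the argument.

## VI. COUNTEREXAMPLES AND DISCUSSION

### A. What holds from the uniform start

**Theorem 3.** *The following hold for every $\mathcal G_c$, with or without ties, from the uniform start.*

1. *For every $b\in(0,1)$, $\mathbf P(j)$ converges almost surely to a pure profile. Each pure profile is the limit with positive probability.*
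2. *The ODE converges to an NE in which all users have the same probability vector.*

*Proof:* See Appendix A. ∎

The profiles "everyone on channel 1" and "everyone on channel 2" cannot both be NE, since that would give $\varphi_1(N)\ge\varphi_2(1)>\varphi_2(N)\ge\varphi_1(1)$. Part 1 therefore gives $\pi(b)<1$ for every $b$. By Part 2, the ODE limit is not pure unless it puts everyone on one channel. With identical channels, for example, it is not pure.

### B. Failure as the step size tends to zero

**Theorem 4.** *For every nonincreasing $f:\{1,2,\dots\}\to(0,1]$, there are $N>M>1$ and a nonempty open set of weights $w$ for which the uniform start gives $\pi(b)=O(\sqrt b)$. In particular, this occurs in tie-free games.*

*Proof:* See Appendix B. ∎

In the example, one channel is unattractive while the users mix, yet every pure NE uses it. The users abandon that channel permanently before noise breaks their symmetry.

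**Theorem 5.** *For $f\equiv1$, $N=4$ and $w=(1/3,1/3,9/10)$, there is a nonempty open set of starts with $\limsup_{b\to0}\pi(b)\le1/2$.*

*Proof:* See Appendix C. ∎

## VII. CONCLUSION

The convergence theorem of [1] is false as stated. It holds for tie-free games and almost every start, with probability tending to one as the step size vanishes, and none of these qualifications can be omitted. The proof rests on one observation: a trajectory that approaches the saddles must pass through a set of exponentially small volume, while the flow preserves volume.

## APPENDIX A: PROOF OF THEOREM 3

Put $\rho=\min_m\varphi_m(N)>0$. All three appendices use the following lemma.

**Lemma 3.** *Consider $\mathcal G_c$ and any set $\mathcal D$ of user-channel pairs.*

1. *$\Pr\{D_i\to0\mid\mathcal F_j\}\ge1-D_j/(b\rho)$.*
2. *Suppose the condition in (4) holds, with $\mu>0$, before a stopping time $\tau$. Put $J=\lceil2\ln(1/b)/(\mu b)\rceil$. Then $\Pr\{D_i\not\to0\}\le\Pr\{\tau\le J\}+Nb/\rho$.*

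*Proof:* Fix $(n,m)\in\mathcal D$ and condition on $\mathcal F_j$. For $i\ge j$, let $Y_i=p_{nm}(i)$ if user $n$ has not selected $m$ in slots $j,\dots,i-1$, and let $Y_i=0$ otherwise. Then $Y_{i+1}\le(1-br_n(i))Y_i$, so $\mathbf EY_i\le(1-b\rho)^{i-j}p_{nm}(j)$.

Now $\mathbf EY_i$ is the probability that the first such selection occurs in slot $i$. So a selection ever occurs with probability at most $p_{nm}(j)/(b\rho)$. If none occurs, then $p_{nm}(i)=Y_i\to0$ almost surely. A union bound proves Part 1.

For Part 2, (4) gives $\mathbf E[D_J;\tau>J]\le N(1-\mu b)^J\le Nb^2$. Apply Part 1 at time $J$. ∎

*Part 1 of Theorem 3.* Fix a time $j$ and a pure profile $a$, and put $q=\prod_n p_{na_n}(j)>0$. Choose $L$ with $N(1-b\rho/2)^L\le b\rho/2$. A reward in $[0,1]$ with mean at least $\rho$ is at least $\rho/2$ with probability at least $\rho/2$. Also, playing $a$ never decreases its probability.

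Split the next $NL$ slots into $N$ blocks of length $L$. With conditional probability at least $(q\rho/2)^{NL}$, the profile $a$ is played throughout, and each user $n$ receives at least $\rho/2$ in every slot of block $n$. The pairs unused in $a$ then have total probability at most $b\rho/2$. By Lemma 3,

$$\Pr\{\mathbf P(i)\to a\mid\mathcal F_j\}\ge\tfrac12(q\rho/2)^{NL}>0.$$

Some $a$ always has $q\ge M^{-N}$. The conditional probability of converging to a vertex is therefore bounded below by a positive constant. By Lévy's zero-one law, this convergence is almost sure.

*Part 2 of Theorem 3.* By symmetry and uniqueness of solutions, $\mathbf X(t)=(z(t),\dots,z(t))$, where

$$\dot z_m=z_m\big(g_m(z_m)-z\cdot g(z)\big),\qquad g_m(s)=\mathbf E\,\varphi_m\big(1+\operatorname{Bin}(N-1,s)\big).$$

Each $g_m$ is strictly decreasing by (7). Let $z^*$ be the unique maximizer of $\sum_m\int_0^{z_m}g_m$ on the simplex. Then $(z-z^*)\cdot g(z^*)\le0$ for all $z$, which says that $(z^*,\dots,z^*)$ is an NE. The relative entropy $I(t)=\sum_m z_m^*\ln(z_m^*/z_m(t))\ge0$ satisfies

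$$\dot I=(z-z^*)\cdot g(z)\le(z-z^*)\cdot\big(g(z)-g(z^*)\big)\le0. \tag{A.1}$$

The last inner product is therefore integrable in $t$. It is also Lipschitz in $t$, so it tends to zero. It vanishes only at $z=z^*$, and hence $z(t)\to z^*$. ∎

## APPENDIX B: PROOF OF THEOREM 4

Take $N=K+2$ users and channels $0,1,\dots,K$ with equal rates, so that $w_m=\theta_m$. Give channels $1,\dots,K$ weight $1/2$, and write $\varphi$ for their common payoff function. Choose $w_0$ so that $\varphi_0(1)=1.05\,\varphi(2)$, and put $\mu=0.05\,\varphi(2)$.

A pure profile that avoids channel 0 has a user who shares a channel and would gain by moving to channel 0. So every pure NE uses channel 0. This remains true for nearby weights.

Let $\Gamma$ be the segment of states $(z,\dots,z)$ with $z_1=\dots=z_K$ and $0\le z_0\le1/(K+1)$. It contains the uniform start.

*Step 1: Channel 0 decays on $\Gamma$.* The number of rivals on channel 1 is $\operatorname{Bin}(K+1,z_1)$, with $1/(K+1)\le z_1\le1/K$. Its probabilities of being 0 and 1 both tend to $1/e$, uniformly on $\Gamma$. Since $\varphi(1)\ge2\varphi(2)$ and $3/e>1.1$, we have $\bar h_n\ge(1-z_0)h_{n1}>1.1\,\varphi(2)$ for large $K$. Hence

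$$h_{n0}-\bar h_n<-\mu. \tag{B.1}$$

*Step 2: Perturbations grow slowly on $\Gamma$.* Let $v\ne0$ have blocks that each sum to zero, and let a prime denote differentiation along $v$. On $\Gamma$, the coefficients (7) do not depend on $n,k$, so $h'_{nm}=-c_m\sum_{k\ne n}v_{km}$. Differentiating (2) gives

$$v\cdot F'=\sum_{n,m}v_{nm}^2(h_{nm}-\bar h_n)+\sum_m z_mc_m\Big[\sum_n v_{nm}^2-\Big(\sum_n v_{nm}\Big)^2\Big]-\sum_n(z\cdot v_n)\,\bar h_n'.$$

The first sum is at most $|v|^2/K$, by (B.1) and $h_{n1}-\bar h_n=z_0(h_{n1}-h_{n0})\le1/K$. The second is at most $|v|^2/K$, since $z_mc_m\le1/K$. For the third, we have

$$|z\cdot v_n|=|(z_0-z_1)v_{n0}|\le\frac{|v_n|}{K},\qquad|\bar h_n'|=|v_n\cdot h_n+z\cdot h_n'|\le\sqrt{K+1}\,|v_n|+\frac1{\sqrt K}\sum_k|v_k|.$$

By the Cauchy–Schwarz inequality, the third sum is $O(K^{-1/2})|v|^2$. Since $\mu$ does not depend on $K$, we can fix $K$ so large that (B.1) holds and

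$$v\cdot F'<\tfrac{\mu}{8}|v|^2. \tag{B.2}$$

By compactness, there is $\delta>0$ such that (B.1) and (B.2) hold on the $2\delta$-neighborhood of $\Gamma$ in $\Delta$, for all nearby weights. This neighborhood is convex.

*Step 3: The ODE stays near $\Gamma$.* For the original weights, symmetry and (B.1) keep $\mathbf X(t)$ on $\Gamma$, and $I(t)\to0$ by Theorem 3. Fix a large $T$. The unique maximizer $z^*$, the trajectory on $[0,T]$, and $I(T)$ all depend continuously on $w$. After time $T$, Pinsker's inequality and (A.1) give $|z(t)-z^*|^2\le2I(T)$. Thus, for all weights in a small open set, $\mathbf X(t)$ stays within $\delta$ of $\Gamma$ forever. Fix such weights.

*Step 4: The algorithm loses channel 0.* Put $d_j=\mathbf P(j)-\mathbf X(bj)$, and let $\tau$ be the first $j$ with $|d_j|\ge\delta$. The increment of $d_j$ is $O(b)$, with conditional mean $b[F(\mathbf P(j))-F(\mathbf X(bj))]+O(b^2)$. Integrating (B.2) along the segment between these two states gives, for $j<\tau$,

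$$\mathbf E\big[|d_{j+1}|^2\mid\mathcal F_j\big]\le(1+\mu b/4)|d_j|^2+O(b^2).$$

With $J$ as in Lemma 3, it follows that $\mathbf E|d_{J\wedge\tau}|^2=O(be^{\mu bJ/4})=O(\sqrt b)$. Hence $\Pr\{\tau\le J\}=O(\sqrt b)$.

Apply Lemma 3 to $\mathcal D=\{(n,0):1\le n\le N\}$, using (B.1). With probability $1-O(\sqrt b)$, every $p_{n0}(j)$ tends to zero. In that event the limit is not a pure NE. ∎

## APPENDIX C: PROOF OF THEOREM 5

Let $\mathbf Q$ give user 1 the vector $(1/2,1/2,0)$ and put users 2, 3 and 4 on channel 3. Let $\mathcal D$ consist of the pairs unused at $\mathbf Q$. User 1 earns $1/3$ and would earn $9/40$ on channel 3. The others earn $3/10$ and would earn $1/4$ on channel 1 or 2. So there are $\mu,\delta>0$ such that (4) applies while

$$\Lambda_j:=D_j+|p_{11}(j)-1/2|<\delta.$$

Let $\tau$ be the first time this inequality fails, and take $J$ as in Lemma 3.

The field $F$ vanishes on the edge where all pairs in $\mathcal D$ have probability zero. Thus $|F_{11}(\mathbf P(j))|\le CD_j$ for a constant $C$. By (4), the total absolute drift of $p_{11}$ before $\tau$ has mean at most $CD_0/\mu$, and $\mathbf ED_{J\wedge\tau}\le D_0$. The martingale part of $p_{11}$ at time $J\wedge\tau$ has second moment $O(b^2J)=o(1)$. Therefore

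$$\delta\Pr\{\tau\le J\}\le\mathbf E\Lambda_{J\wedge\tau}\le\Lambda_0+CD_0/\mu+o(1).$$

For all starts sufficiently near $\mathbf Q$, Lemma 3 now gives $D_j\to0$ with probability at least $1/2-o(1)$. Any pure limit in that event leaves channel 1 or channel 2 empty. User 2 could move there and raise its payoff from $3/10$ to $1/3$, so the limit is not an NE. ∎

## REFERENCES

[1] Y. Xu, J. Wang, Q. Wu, A. Anpalagan, and Y.-D. Yao, "Opportunistic spectrum access in unknown dynamic environment: a game-theoretic stochastic learning solution," *IEEE Trans. Wireless Commun.*, vol. 11, no. 4, pp. 1380–1391, 2012.

[2] P. Sastry, V. Phansalkar, and M. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, no. 5, pp. 769–777, 1994.

[3] T. Börgers and R. Sarin, "Learning through reinforcement and replicator dynamics," *J. Economic Theory*, vol. 77, pp. 1–14, 1997.

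[4] L. R. Izquierdo, S. S. Izquierdo, N. M. Gotts, and J. G. Polhill, "Transient and asymptotic dynamics of reinforcement learning in games," *Games and Economic Behavior*, vol. 61, pp. 259–276, 2007.

[5] G. C. Chasparis, "Stochastic stability of perturbed learning automata in positive-utility games," arXiv:1709.05859.

[6] O. Bournez and J. Cohen, "Learning equilibria in games by stochastic distributed algorithms," arXiv:0907.1916.

[7] R. Kleinberg, G. Piliouras, and É. Tardos, "Multiplicative updates outperform generic no-regret learning in congestion games," in *Proc. ACM STOC*, 2009, pp. 533–542.

[8] I. Panageas and G. Piliouras, "Average case performance of replicator dynamics in potential games via computing regions of attraction," in *Proc. ACM EC*, 2016, pp. 703–720.

[9] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984, pp. 115–117.

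[10] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras, "No-regret learning and mixed Nash equilibria: they do not mix," arXiv:2010.09514.

[11] D. Hirota, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944.

[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[13] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, pp. 65–67, 1973.
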